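# The Sparsity Threshold for Covariate-Assisted Community Detection in Heterogeneous Multi-Layer Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study community detection from $L$ network layers and $p$ covariates on $n$ nodes, when both the connectivity of each layer and the covariance of the covariates are unknown. We give a polynomial-time method based on pairs of edges that share a layer. Its condition on the layer sparsities is $n^2(\sum_l s_l^2)^{1/2}\gg p$, which is weaker by the factor $p/n$ than the computational threshold for the layers alone. The Hamming error decays exponentially in the total degree or in the squared Mahalanobis separation, where the bound of Xu, Zhen, and Wang (2023) decays polynomially. The sparsity condition is necessary for every estimator when $p\ge2$ is fixed. For $\sqrt n\ll p\ll n$, it is matched by a lower bound for low-degree polynomials.

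**Keywords:** Community detection; Computational threshold; Multi-layer network; Stochastic block model; Unknown covariance

## 1. Introduction

A population is often described by several kinds of relation and by a list of attributes for each member. Combining them is difficult for two reasons. Some relations join similar nodes and others join dissimilar ones, so adding the layers may erase the communities. The attributes may also separate the communities along directions that principal components do not reveal.

The first difficulty has been studied without covariates. For $L$ layers of common sparsity $s$, Lei and Lin (2023) obtain consistency from a debiased sum of squared adjacency matrices when $ns\sqrt L$ exceeds a logarithmic factor. Lei, Zhang, and Zhu (2024) show that the statistical threshold is governed by $nsL$, and give low-degree evidence that the computational threshold is governed by $ns\sqrt L$. Chen, Liu, and Ma (2022) obtain optimal exponential rates for assortative layers.

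The second difficulty has been studied without networks. For two Gaussian clusters with unknown covariance, Davis, Díaz, and Wang (2021) attain the optimal error efficiently when $n$ exceeds $p^2$ by logarithmic factors. They conjecture that the range $\sqrt n\ll p\ll n$ is intractable. Sharp results that combine networks with high-dimensional covariates assume isotropic noise (Abbe, Fan, and Wang 2022; Ma and Nandy 2023). This includes the weak recovery threshold of Gong, Huang, and Li (2026) for a fixed number of layers. For one layer with labels generated from the covariates, Duranthon and Zdeborová (2023) predict by the cavity method that the detection threshold falls with $p/n$.

Our starting point is Theorem 1 of Xu, Zhen, and Wang (2023), which allows heterogeneous layers and sub-Gaussian covariates with a general covariance $\Sigma$. For balanced communities and common sparsity, its bound on the Hamming error, optimized over the tuning parameter, has order

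$$
\min\Big\{\frac{\log n}{nLs},\ \Big(\frac{(\|\Sigma\|+\|\Sigma\|^2)\log n}{nLs}\Big)^{1/2}\Big\}.\tag{1}
$$

The covariates thus improve a vanishing bound only if their noise vanishes in every direction.

In this article we show that each source of data can remove the computational obstacle in the other, as soon as $s\gg p/(n^2\sqrt L)$. First, if the Mahalanobis separation diverges, we attain the Gaussian error exponent of Fisher's rule with known parameters. This holds for all $p=o(n)$, even when almost every node is isolated and $\|\Sigma\|$ is large. Second, if the separation is only bounded below and $L=O(n)$, we attain error $\exp(-cnLs)$ whenever $nLs\to\infty$. Third, we prove lower bounds for the error and for the sparsity condition. The main new tool is a concentration inequality, free of logarithms, for covariates contracted against a tensor of edge pairs.

Section 2 describes the model and the estimators, Section 3 states the results, and Section 4 discusses their scope. The proofs are in the Appendix.

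### 1.1. Notations

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_1$ for the $\ell_1$ norm, and $\sigma_k$ for the $k$th largest singular value. For a random variable, $\|Y\|_{L^r}=(\mathbb E|Y|^r)^{1/r}$. Limits are taken as $n\to\infty$, the relation $a\gg b$ means $a/b\to\infty$, and "whp" means with probability tending to one. The positive constants $c,C$ may change between lines and depend only on the constants in the assumptions.

For a nonnegative tensor $T$, let $|T|$ be the sum of its entries. A *marginal* of $T$ is obtained by fixing some indices and summing over the others.

## 2. Proposed Method

### 2.1. Multi-Layer Block Model with Covariates

Node $i\in[n]$ has label $c_i^*\in[K]$, and $\pi_k$ is the proportion of nodes with label $k$. We observe symmetric adjacency matrices $A^{(1)},\dots,A^{(L)}$ and covariates $x_i\in\mathbb R^p$, where

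$$
A^{(l)}_{ij}\sim\text{Bernoulli}\big(B^{(l)}_{c_i^*c_j^*}\big)\quad(i<j),\qquad x_i=\mu_{c_i^*}+\epsilon_i .
$$

All edges and noise vectors are independent, and self-loops are ignored. Let $M$ have rows $\mu_k^T$, and let $X$ have rows $x_i^T$. Write $B^{(l)}=s_lB^{(l,0)}$, where $s_l>0$ is the largest entry of $B^{(l)}$. Put

$$
\mathbf s=(s_1,\dots,s_L),\qquad d=n\|\mathbf s\|_1,\qquad m=n^2\|\mathbf s\| .
$$

Then $d$ is the order of the total degree of a node, and $m^2$ is the order of the number of pairs of edges that share a layer.

### 2.2. Edge-Pair Embedding

One edge from a layer of unknown type may say nothing about its endpoints. Two edges from the same layer are informative, even if they have no endpoint in common, because the covariates allow their endpoints to be compared. The sum of squares of Lei and Lin (2023) uses only pairs with a common endpoint.

Assign each node independently and uniformly to one of ten groups. The first five, $J_0,\dots,J_4$, form the half $N$. We describe the steps for $N$, and repeat them with the two halves exchanged. By $K$-means we mean a constant-factor approximation (Kumar, Sabharwal, and Sen 2004), followed by assignment to the nearest center. If a step is undefined, the output is arbitrary.

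**Step 1.** Let $\hat S$ be the average of $(1,x_i^T)^T(1,x_i^T)$ over $J_0$. Set $y_i=\hat S^{-1/2}(1,x_i^T)^T$ for every node.

**Step 2.** On $J_1\times J_2\times J_3\times J_4$, define

$$
T_{ijj'k}=\sum_{l=1}^LA^{(l)}_{ij}A^{(l)}_{j'k},\qquad \eta=\Big(\frac p{\sqrt{|T|}}+\frac pn\Big)^{1/2}.
$$

Delete an entry if one of its four one-index marginals exceeds $\eta|T|/p$, or if its marginal at $(i,k)$ or at $(j,j')$ exceeds $\eta|T|/p^2$. Call the result $\tilde T$.

**Step 3.** Let $\hat V$ contain the $K$ leading left singular vectors of

$$
G=\sum_{i,j,j',k}\tilde T_{ijj'k}\,(y_j^Ty_{j'})\,y_iy_k^T.\tag{2}
$$

Embed each node as $f_i=\hat V^Ty_i\in\mathbb R^K$.

**Step 4a (covariate rule).** Apply $K$-means to $\{f_i:i\in N\}$. Then repeat the following $\lceil K^2\log_2n\rceil$ times on $N$: compute the cluster means $\hat\mu_k$ and the pooled within-cluster covariance $\hat\Sigma$ of the $x_i$, and relabel by

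$$
x\mapsto\arg\min_k\,(x-\hat\mu_k)^T\hat\Sigma^{-1}(x-\hat\mu_k).\tag{3}
$$

Fit (3) to the final labels, and use it to label $N^c$.

**Step 4b (network rule).** Let $\hat C_l=\sum_{j\ne j'\in N^c}A^{(l)}_{jj'}f_jf_{j'}^T$ and $W_l=\hat C_l/\|\hat C_l\|$, with $0/0=0$. Label $N$ by applying $K$-means to

$$
g_i=\sum_{l=1}^L\sum_{j\in N^c}A^{(l)}_{ij}W_lf_j,\qquad i\in N.
$$

**Step 5.** Match the clusters of the two halves so as to minimize the sum of distances between their averages of $y_i$. Use the $y_i$ from the first run for both halves.

Step 4a gives an estimator $\hat c^{\rm cov}$, and Step 4b gives $\hat c^{\rm net}$. Both take polynomial time and need only $K$ as input.

Several ingredients have earlier sources. Zhao et al. (2022) use a network to select directions of standardized covariates. Anandkumar et al. (2014) form moment tensors over disjoint node sets. The deletion in Step 2 adapts degree regularization (Le, Levina, and Vershynin 2017). The iteration (3) is the adjusted Lloyd algorithm of Chen and Zhang (2024), which we analyze with no bound on the condition number of $\Sigma$.

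## 3. Theory

The Hamming error is

$$
\mathrm{Err}(\hat c,c^*)=\min_\varpi\frac1n\sum_{i=1}^n1\{\varpi(\hat c_i)\ne c_i^*\},
$$

where $\varpi$ ranges over the permutations of $[K]$.

**Assumption A.** For $r=1,2$, we have $\sum_ls_l^r(B^{(l,0)})^2\succeq c\,(\sum_ls_l^r)\,I_K$.

This holds if each $B^{(l,0)}$ has singular values bounded below, a property used in the proof of Lemma 3 of Xu, Zhen, and Wang (2023). It does not restrict the signs of the eigenvalues, and it allows individual layers to be singular.

**Assumption B.** The $\epsilon_i$ have mean zero and covariance $\Sigma\succ0$. For a constant $C_1$ and all $u$, they satisfy $\mathbb E\exp(u^T\epsilon_i)\le\exp(C_1^2u^T\Sigma u/2)$.

This is the noise condition of that paper. Gaussian noise has $C_1=1$. Next, define

$$
M_0=(I_K-\mathbf 1\mathbf 1^T/K)M\Sigma^{-1/2},\qquad \Delta_0=\sigma_{K-1}(M_0),\qquad \Delta=\min_{a\neq b}\|\Sigma^{-1/2}(\mu_a-\mu_b)\|.
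$$

We have $\Delta\ge\sqrt2\Delta_0$, with equality when $K=2$.

**Assumption C.** $K\ge2$ is fixed, $\min_k\pi_k\ge c$, $p=o(n)$, and $\Delta_0\ge c$.

Since $\Delta_0\ge\sigma_K(M)/\|\Sigma\|^{1/2}$, the last condition is an affine-invariant form of the requirement that $M$ have full row rank.

The first lemma controls the spectral norm of (2) through marginals alone. Neither $n$ nor $L$ appears in it.

**Lemma 1.** *Let $\tilde T\ge0$ be a fixed tensor on four disjoint index sets. Suppose that $|\tilde T|\le t$, that its one-index marginals are at most $R$, and that its marginals at $(i,k)$ and $(j,j')$ are at most $\Lambda$. Let $y_i\in\mathbb R^q$ be independent, with $\|\mathbb Ey_i\|\le\kappa$ and $\mathbb E\exp\{u^T(y_i-\mathbb Ey_i)\}\le\exp(\kappa^2\|u\|^2/2)$ for all $u$. Then the matrix (2) satisfies*

$$
\mathbb E\|G-\mathbb EG\|\le C\kappa^4\sqrt{\beta(t+\beta)},\qquad \beta=qR+q^2\Lambda .
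$$

Let $\Theta$ have rows $\theta_k^T=(1,\mu_k^T)\hat S^{-1/2}$, and let $\Sigma_y=\hat S^{-1/2}\mathrm{diag}(0,\Sigma)\hat S^{-1/2}$. These are the centers and the noise covariance after Step 1. The next lemma shows that the embedding keeps the centers apart.

**Lemma 2.** *Under Assumptions A–C, suppose that $m\gg p$. Then whp $\|\Sigma_y\|\le2$, and the $K$ singular values of both $\Theta$ and $\Theta\hat V$ lie in $[c,C]$. If also $\Delta_0\to\infty$, then $\|\hat V^T\Sigma_y\hat V\|=o_p(1)$.*

**Theorem 1.** *Under Assumptions A–C, suppose that*

$$
n^2\Big(\sum_{l=1}^Ls_l^2\Big)^{1/2}\gg p.\tag{4}
$$

*(a) If $\Delta_0\to\infty$, then whp*

$$
\mathrm{Err}(\hat c^{\rm cov},c^*)\le\exp\Big\{-(1-o(1))\frac{\Delta^2}{8C_1^2}\Big\}.
$$

*(b) If $d\to\infty$ and $L=o(nd)$, then whp $\mathrm{Err}(\hat c^{\rm net},c^*)\le\exp(-cd)$.*

Part (a) puts no restriction on $L$ and permits $d\to0$. It gives exact recovery when $\Delta^2\ge(8+\delta)C_1^2\log n$ for a fixed $\delta>0$. In part (b), the condition $L=o(nd)$ says that the average number of edges per layer diverges. Recovery is then exact when $d\ge C\log n$. The following corollary is the direct counterpart of (1).

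**Corollary 1.** *Under Assumptions A–C, let $s_l=s$ for all $l$, and suppose that $\sigma_K(M)\ge c$, $L=O(n)$ and $s\gg p/(n^2\sqrt L)$. If $nLs\to\infty$, then whp $\mathrm{Err}(\hat c^{\rm net},c^*)\le e^{-cnLs}$. If $\|\Sigma\|\to0$, then whp $\mathrm{Err}(\hat c^{\rm cov},c^*)\le e^{-c/\|\Sigma\|}$.*

The bound (1) is at least $\min\{\log n/(nLs),\|\Sigma\|\}$. Hence, whenever (1) vanishes in this setting, one of our two bounds is of smaller order. If $nLs\to\infty$ and $p=O(n/\sqrt L)$, the sparsity condition holds automatically. Covariates of constant strength then close the gap found by Lei, Zhang, and Zhu (2024).

When the layers do not cancel, single edges can replace pairs.

**Corollary 2.** *Suppose that Assumptions B and C hold, $\sigma_K(\sum_lB^{(l)})\ge c\|\mathbf s\|_1$, and $n^2\|\mathbf s\|_1\gg p$. In Step 2, use $T_{ik}=\sum_lA^{(l)}_{ik}$ on $J_1\times J_4$ and $\eta=(p/|T|+p/n)^{1/2}$, and delete the rows and columns whose sums exceed $\eta|T|/p$. In Step 3, use $G=\sum_{i,k}\tilde T_{ik}y_iy_k^T$. Then statements (a) and (b) of Theorem 1 hold.*

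For the lower bounds, take $K=2$ and $s_l\le1/2$. Let the labels $z_i$ and the layer types $\tau_l$ be independent uniform signs, and let

$$
A^{(l)}_{ij}\sim\text{Bernoulli}\big(s_l(2+\tau_lz_iz_j)/3\big),\qquad x_i=z_i\mu+\epsilon_i.\tag{5}
$$

Hidden layer types of this kind were used by Lei, Zhang, and Zhu (2024). Assumption A holds for every value of $\tau$. Let $\Phi$ be the standard normal distribution function.

**Theorem 2.** *Consider model (5).*

*(a) With Gaussian noise, every estimator satisfies $\mathbb E\,\mathrm{Err}\ge e^{-2d}\Phi(-\Delta/2)/4$.*

*(b) For every $p\ge2$ and $\Delta>0$, there are two choices of $\mu$ and the noise law, both with separation $\Delta$ and $C_1=1$, such that every estimator satisfies $\mathbb E\,\mathrm{Err}\ge(1/8-o(1))e^{-2m^2}$ under one of them.*

Part (a) matches the exponent of Theorem 1(a), including its constant, for Gaussian noise with $d=o(\Delta^2)$. It matches the order of the exponent in Theorem 1(b) when $\Delta^2=O(d)$. Part (b) shows that (4) is necessary for uniform consistency when $p\ge2$ is fixed, however large the separation is.

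In high dimension the obstacle is computational. Let $\mathbb P$ be model (5) with Gaussian noise, $\mu=\rho u$ and $\Sigma=I_p-\rho^2uu^T$. Here $u$ is uniform on the unit sphere, and $\rho\in(0,1)$ may depend on $n$, so that $\Delta=2\rho/\sqrt{1-\rho^2}$. This is the hard covariate model of Davis, Díaz, and Wang (2021); see also Mao and Wein (2021). Under the null law $\mathbb Q$, the layers are independent Erdős–Rényi graphs with edge probabilities $2s_l/3$, and $X$ is an independent standard Gaussian matrix.

**Theorem 3.** *Let $p=o(n)$, $1\le D=o(p^2/n)$ and $m\sqrt D=o(p)$. Then, uniformly over polynomials $f$ of degree at most $D$ in the edges and covariates,*

$$
|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|\le o(1)\sqrt{\mathrm{Var}_{\mathbb Q}f}.
$$

*If all $\tau_l$ are fixed at $1$, the same holds with $n^2\|\mathbf s\|_1=o(p)$ in place of $m\sqrt D=o(p)$.*

*Suppose further that $\rho\to1$, or that $d\to\infty$ and $L=o(nd)$. Then any polynomial-time estimator that is consistent under $\mathbb P$ yields a polynomial-time test of $\mathbb P$ against $\mathbb Q$ with vanishing error probabilities.*

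Failure of polynomials of superlogarithmic degree is standard evidence of computational hardness (Kunisky, Wein, and Bandeira 2022). With $D=\lceil\log^2n\rceil$, Theorem 3 matches (4) up to a factor $\log n$ for $\sqrt n\log n\ll p\ll n$. It matches Corollary 2 with no such factor. It does not cover all efficient algorithms; for example, lattice methods succeed when the covariate noise along $u$ is exponentially small (Zadik et al. 2022).

As an illustration, take $p=n^{0.9}$, $L=n^{0.5}$ and $s=n^{-1.3}$, with $\rho$ fixed. The layers alone are below their computational threshold, since $ns\sqrt L=n^{-0.05}$. The covariates alone lie in the range $p\gg\sqrt n$. Yet $m=n^{0.95}$ and $d=n^{0.2}$, so Theorem 1(b) recovers every label. At $s=n^{-1.4}$, Theorem 3 applies although (1) still vanishes. The explanation is that the proof of (1) bounds the singular vectors of an unfolding multiplied by the population Tucker factors (Lemma 5 of that paper), and an algorithm does not know those factors.

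## 4. Summary

Pairs of edges from a common layer identify the discriminant directions of the covariates once $n^2\|\mathbf s\|\gg p$. After that, either source of data can drive the Hamming error down exponentially.

Our results assume a fixed number of communities of comparable size and a covariate separation bounded below. They therefore do not cover the strongly unbalanced or covariate-free cases of Xu, Zhen, and Wang (2023). We have not determined the threshold for $1\ll p\lesssim\sqrt n$, and we report no numerical experiments.

## Appendix

**Proof of Lemma 1.** By scaling, take $\kappa=1$. Fix unit vectors $u,v$ and let $r=2q$. Put $a_i=u^Ty_i$ and $b_k=v^Ty_k$. Let $P_{ik}$ be the marginal of $\tilde T$ at $(i,k)$, and define

$$
V=\sum_{i,k}P_{ik}(1+a_i^2)(1+b_k^2).
$$

We first bound $V$. Sub-Gaussianity gives $\mathbb E(1+a_i^2)^h\le C^hh!$ for every integer $h\ge0$, and likewise for $b_k$. Expand $\mathbb EV^r$ over sequences $(i_1,k_1),\dots,(i_r,k_r)$. The product of the factorials of the multiplicities in $(i_1,\dots,i_r)$ equals

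$$
\prod_{h=1}^r\big(1+\#\{h'<h:i_{h'}=i_h\}\big),
$$

and the same identity holds for the $k_h$. Sum over the pairs from last to first. If $\alpha_i$ and $\alpha'_k$ count the earlier occurrences of $i$ and $k$, each summation contributes at most

$$
\sum_{i,k}P_{ik}(1+\alpha_i)(1+\alpha'_k)\le t+2rR+r^2\Lambda .
$$

Hence $\|V\|_{L^r}\le C(t+\beta)$.

Now write $u^TGv=\sum_{j,j'}H_{jj'}y_j^Ty_{j'}$, where $H_{jj'}=\sum_{i,k}\tilde T_{ijj'k}a_ib_k$. By Cauchy–Schwarz,

$$
\|H\|_F^2\le\Lambda V,\qquad \sum_j\Big(\sum_{j'}|H_{jj'}|\Big)^2\le RV,\qquad\sum_{j'}\Big(\sum_{j}|H_{jj'}|\Big)^2\le RV.
$$

Decompose $y_j=\nu_j+\xi_j$ with $\nu_j=\mathbb Ey_j$, and condition on $a$ and $b$. The two terms linear in $\xi$ are sub-Gaussian with variance proxy at most $RV$. Their conditional $L^r$ norms are therefore at most $C\sqrt{rRV}$.

For the bilinear term, put $\zeta_j=\sum_{j'}H_{jj'}\xi_{j'}$. This is a sub-Gaussian vector in $\mathbb R^q$, so

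$$
\big\|\,\|\zeta_j\|^2\big\|_{L^{r/2}}\le C(q+r)\sum_{j'}H_{jj'}^2 .
$$

Integrate first over the $\xi_j$ and then apply the triangle inequality in $L^{r/2}$. This bounds the conditional $L^r$ norm of $\sum_j\xi_j^T\zeta_j$ by $C\sqrt{r(q+r)}\,\|H\|_F\le Cq\sqrt{\Lambda V}$.

The remaining term is $\sum_{i,k}F_{ik}a_ib_k$, where $F$ is deterministic and $|F_{ik}|\le P_{ik}$. Its deviation from its mean is

$$
\sum_i(a_i-\mathbb Ea_i)\sum_kF_{ik}b_k+\sum_k(b_k-\mathbb Eb_k)\sum_iF_{ik}\mathbb Ea_i.\tag{6}
$$

Given $b$, the first sum has variance proxy at most $R\sum_{i,k}P_{ik}b_k^2\le RV$. The second has variance proxy at most $Rt$.

Combining the terms gives $\|u^T(G-\mathbb EG)v\|_{L^r}\le C\sqrt{\beta(t+\beta)}$. The spectral norm is at most twice the maximum over pairs from a $1/4$-net of the sphere. There are at most $81^q$ such pairs, and $(81^q)^{1/r}=9$. ∎

**Lemma 3.** *Under Assumptions B and C, let $e_i=\Sigma^{-1/2}\epsilon_i$.*

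*(i) Over a set of at least $cn$ nodes chosen independently of the covariates, the averages of $e_i$ and of $e_ie_i^T-I$ have norm $o_p(1)$.*

*(ii) If $\delta_n\to0$, then $\|\sum_{i\in S}e_ie_i^T\|$ and $\|\sum_{i\in S}e_i\|$ are $o_p(n)$, uniformly over $|S|\le\delta_nn$.*

*(iii) Suppose that points form $K$ classes of size at least $cn$, with centers at mutual distance at least $h$. Suppose that their total squared distance to their own centers is $o(nh^2)$. Then, up to a permutation, $K$-means finds each center within $o(h)$ and mislabels $o(n)$ points.*

**Proof of Lemma 3.** The average of $e_i$ in (i) has mean squared norm $O(p/n)$. By Theorem 4.6.1 of Vershynin (2018), the singular values of a $k\times p$ matrix with independent, centered, isotropic sub-Gaussian rows lie within $C(\sqrt p+t)$ of $\sqrt k$, with probability at least $1-2e^{-t^2}$. This proves (i). A union bound over $\exp(o(n))$ sets gives the first claim in (ii), and Cauchy–Schwarz gives the second.

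In (iii), the fitted cost is $o(nh^2)$. Each class therefore contains a point within $o(h)$ of both its own center and a fitted center. These $K$ fitted centers are distinct. A mislabeled point must then be at distance at least $h/3$ from its own center, and there are $o(n)$ such points. ∎

**Proof of Lemma 2.** Condition on the split. Whp each group contains $(1+o(1))n\pi_k/10$ nodes of community $k$. Let $\Pi=\mathrm{diag}(\pi_1,\dots,\pi_K)$.

*(I) Whitening.* The average of $y_iy_i^T$ over $J_0$ is $I$. Lemma 3(i), applied to each community within $J_0$, therefore gives

$$
\Theta^T\Pi\Theta+\Sigma_y=I+o_p(1)\tag{7}
$$

in spectral norm. In particular, $\|\Sigma_y\|$ and $\|\Pi^{1/2}\Theta\|$ are at most $1+o_p(1)$.

The column space of $M_0$ is $\mathbf 1^\perp$. For $h\in\mathbb R^K$, the vector $M\Sigma^{-1/2}M_0^+h$ thus differs from $h$ by a multiple of $\mathbf 1$, where $M_0^+$ is the pseudoinverse. Using the intercept, we obtain $b\in\mathbb R^{p+1}$ with $\Theta b=h$ and $b^T\Sigma_yb\le\|h\|^2/\Delta_0^2$. By (7),

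$$
\|b\|^2\le\big(1+C\Delta_0^{-2}+o_p(1)\big)\,h^T\Pi h
$$

uniformly in $h$. It follows that

$$
\sigma_K^2(\Pi^{1/2}\Theta)\ge(1+C\Delta_0^{-2})^{-1}-o_p(1).\tag{8}
$$

*(II) Deletion.* Put $m_l=n^2s_l$, so that $\sum_lm_l^2=m^2\to\infty$. Let $T[a,b,b',a']$ be the sum of the entries of $T$ whose indices have these labels. It is a sum over independent layers of products of two independent binomial variables, each with mean at most $m_l$. Its variance is at most $\sum_l(m_l^2+2m_l^3)=o(m^4)$. Hence

$$
T[a,b,b',a']=(n/10)^4\pi_a\pi_b\pi_{b'}\pi_{a'}\sum_lB^{(l)}_{ab}B^{(l)}_{b'a'}+o_p(m^2).\tag{9}
$$

Whp, therefore, $|T|\asymp m^2$ and $\eta\asymp\eta_0:=(p/m+p/n)^{1/2}\to0$.

A one-index marginal has the same form, with binomial means at most $m_l/n$ and $m_l$. In each mode, the expected sum of the squared marginals is at most

$$
n\Big\{\frac{m^4}{n^2}+\sum_l\Big(\frac{m_l}n+\frac{m_l^2}{n^2}\Big)(m_l+m_l^2)\Big\}\le C\Big(m^3+\frac{m^4}n\Big).
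$$

For the marginals at $(i,k)$ or $(j,j')$, both means are at most $m_l/n$. The corresponding bound is

$$
n^2\Big\{\frac{m^4}{n^4}+\sum_l\Big(\frac{m_l}n+\frac{m_l^2}{n^2}\Big)^2\Big\}\le C\Big(m^2+\frac{m^4}{n^2}\Big).
$$

The mass in marginals above a threshold is at most the sum of their squares divided by that threshold. Thus

$$
|T|-|\tilde T|=O_p(m^2\eta_0+m^2\eta_0^3)=o_p(m^2),
$$

and (9) also holds for $\tilde T$.

*(III) Singular vectors.* Condition further on the networks and on the covariates in $J_0$. By (7), Lemma 1 applies whp with $q=p+1$, $\kappa\le C$, $t=|T|$ and $\beta\le6\eta|T|$. So $G$ is within $o_p(m^2)$ of its conditional mean. Evaluating that mean by (9) gives

$$
G=(n/10)^4\,\Theta^T\Pi\Big\{\sum_lB^{(l)}\Pi\Theta\Theta^T\Pi B^{(l)}\Big\}\Pi\Theta+o_p(m^2).
$$

By (8) and Assumption A, the matrix in braces is at least $c\|\mathbf s\|^2I_K$ whp. The leading term then has rank $K$, the same column space as $\Theta^T$, and $K$th singular value at least $cm^2$. Wedin's theorem yields $\|\Theta-\Theta\hat V\hat V^T\|=o_p(1)$, which proves the first assertion.

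If $\Delta_0\to\infty$, all singular values of $\Pi^{1/2}\Theta\hat V$ tend to one in probability. Multiplying (7) by $\hat V^T$ on the left and $\hat V$ on the right proves the second assertion. ∎

**Lemma 4.** *Under Assumptions B and C, let $\Delta_0\to\infty$. Start the iteration in Step 4a from any labeling of $N$ with $o_p(n)$ errors, which may depend on the data. Then, up to a permutation, the final fit satisfies*

$$
\max_k\|\Sigma^{-1/2}(\hat\mu_k-\mu_k)\|=o_p(1),\qquad\|\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I\|=o_p(1).
$$

**Proof of Lemma 4.** The iteration is affine invariant, so take $\Sigma=I$. Choose a deterministic $\delta\to0$, with $\delta\ge\Delta_0^{-2}$, that bounds the initial error fraction whp. We work on an event of probability tending to one on which this bound and those of Lemma 3 hold. Each $o(1)$ below is deterministic and uniform over the iterations.

For the labeling $\hat c$ at time $t$, define

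$$
\Psi_t=\frac1{|N|}\sum_{i\in N}(\mu_{c_i^*}-\mu_{\hat c_i})(\mu_{c_i^*}-\mu_{\hat c_i})^T,\qquad r_{ab}^2=(\mu_a-\mu_b)^T(I+\Psi_t)^{-1}(\mu_a-\mu_b).
$$

We prove by induction that the error fraction is at most $54K^2\delta$ and that $\Psi_t\preceq I+\Psi_0$. Both hold at $t=0$.

Each difference $\mu_a-\mu_b$ equals $M_0^Th$ for some $h\perp\mathbf 1$ with $\|h\|^2=2$. Thus $\Psi_0\preceq2\delta M_0^TM_0$. The induction hypothesis gives $I+\Psi_t\preceq2(I+2\delta M_0^TM_0)$, and so

$$
r_{ab}^2\ge(\Delta_0^{-2}+2\delta)^{-1}\ge1/(3\delta).
$$

The vector $\hat\mu_a-\mu_a$ is the cluster average of $\epsilon_i+\mu_{c_i^*}-\mu_a$. The noise part has norm $o(1)$ by Lemma 3. By Cauchy–Schwarz, the inner product of the other part with any $u$ is at most $C(\delta\, u^T\Psi_tu)^{1/2}$ in absolute value. Therefore

$$
\|(I+\Psi_t)^{-1/2}(\hat\mu_a-\mu_a)\|=o(1).\tag{10}
$$

The average outer product of $x_i-\mu_{\hat c_i}$ is $I+\Psi_t+o(1)$ plus two cross terms. These involve only mislabeled nodes. By Lemma 3(ii) and Cauchy–Schwarz, their quadratic form at $u$ is at most $o(1)\|u\|(u^T\Psi_tu)^{1/2}$ in absolute value. Recentering at the $\hat\mu_a$ and using (10), we get

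$$
(1-o(1))(I+\Psi_t)\preceq\hat\Sigma\preceq(1+o(1))(I+\Psi_t).\tag{11}
$$

Let $v_{ab}=\hat\Sigma^{-1}(\hat\mu_b-\hat\mu_a)/\|\hat\Sigma^{-1/2}(\hat\mu_b-\hat\mu_a)\|$. By (11), $\|v_{ab}\|\le1+o(1)$. By (10) and (11), rule (3) can send a node $i$ of community $a$ to cluster $b$ only if

$$
\epsilon_i^Tv_{ab}\ge(1/2-o(1))\,r_{ab}.\tag{12}
$$

Let $\delta_{ab}$ be the fraction of $N$ that is sent from $a$ to $b$. Square (12) and sum over these nodes. Lemma 3(i) gives $\delta_{ab}r_{ab}^2/9\le2$, so $\delta_{ab}\le54\delta$. These nodes thus form a small set, and Lemma 3(ii) improves the bound to $\delta_{ab}r_{ab}^2=o(1)$. Since $(\mu_a-\mu_b)(\mu_a-\mu_b)^T\preceq r_{ab}^2(I+\Psi_t)$, we obtain

$$
\Psi_{t+1}\preceq\omega(I+\Psi_t)
$$

for some $\omega=o(1)$ that does not depend on $t$. This closes the induction.

For large $n$, the norm $\|\Psi_t\|$ is at least halved at each step while it exceeds $4\omega$, and afterwards it stays at most $4\omega$. Any nonzero value of $\|\Psi_t\|$ lies in $[\|\mu_a-\mu_b\|^2/n,\ \|\mu_a-\mu_b\|^2]$, where $(a,b)$ is the most distant pair of confused communities. There are fewer than $K^2/2$ such intervals, and each accommodates at most $1+\log_2n$ halvings. Hence $\|\Psi_t\|\le4\omega$ at termination, and (10) and (11) complete the proof. ∎

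**Proof of Theorem 1.** *(a)* By Lemma 2, the centers $\hat V^T\theta_k$ are at mutual distance at least $c$ whp. By Lemmas 2 and 3(i), whp

$$
\frac1n\sum_{i\in N}\|f_i-\hat V^T\theta_{c_i^*}\|^2\le2\,\mathrm{tr}(\hat V^T\Sigma_y\hat V)=o_p(1).
$$

Lemma 3(iii) shows that the initial labeling in Step 4a has $o_p(n)$ errors, so Lemma 4 applies.

The final rule is independent of the covariates in $N^c$. Condition on the event in the proof of Lemma 4, which concerns only $N$. An error at a node of $N^c$ requires (12) with $r_{ab}\ge(1-o(1))\Delta$. By Assumption B, this has conditional probability at most

$$
K\exp\{-(1-o(1))\Delta^2/(8C_1^2)\}.
$$

By Markov's inequality, whp the error fraction on $N^c$ is at most $e^\Delta$ times this bound. Since $\Delta\to\infty$, the factor $Ke^\Delta$ is absorbed in the $o(1)$.

*(b)* Let $F$ be the $K\times K$ matrix whose $k$th row is the sum of $f_j^T$ over the nodes of community $k$ in $N^c$. Given the data on $N$, these $f_j$ are independent and sub-Gaussian, with means $\hat V^T\theta_{c_j^*}$. By Lemma 2 and Chebyshev's inequality, whp

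$$
cn\le\sigma_K(F)\le\|F\|\le Cn,\qquad\sum_{j\in N^c}e^{\|f_j\|}\le Cn.\tag{13}
$$

Condition on $f_j$ satisfying (13). They are independent of all edges that touch $N^c$.

Put $C_l=F^TB^{(l)}F$, so that $\|C_l\|\asymp n^2s_l$. As an estimate of $C_l$, the matrix $\hat C_l$ has entrywise variance $O(n^2s_l)$, and a bias $O(ns_l)$ from the missing diagonal. Also $\big\|W_l-C_l/\|C_l\|\big\|\le2\|\hat C_l-C_l\|/\|C_l\|$. Using $L=o(nd)$, we get

$$
\mathbb E\sum_ls_l\Big\|W_l-\frac{C_l}{\|C_l\|}\Big\|\le\frac Cn\sum_l\sqrt{s_l}\le\frac{C\sqrt{L\|\mathbf s\|_1}}n=o(\|\mathbf s\|_1).
$$

Now condition on the $W_l$ as well. The mean $\gamma_a$ of $g_i$ in community $a$ is the $a$th column of

$$
\sum_lW_lF^TB^{(l)}=F^T\sum_l\frac{B^{(l)}FF^TB^{(l)}}{\|C_l\|}+o_p(d).
$$

The sum on the right is at least $c\sum_ls_l(B^{(l,0)})^2\succeq c\|\mathbf s\|_1I_K$, by Assumption A. Hence $\min_{a\ne b}\|\gamma_a-\gamma_b\|\ge cd$ whp.

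For a unit vector $u$ and $0\le\lambda\le1/2$, independence of the edges and (13) give

$$
\log\mathbb Ee^{\lambda u^T(g_i-\gamma_{c_i^*})}\le\sum_l\sum_{j\in N^c}s_l\big(e^{\lambda\|f_j\|}-1-\lambda\|f_j\|\big)\le C\lambda^2d .
$$

They also give $\mathbb E\|g_i-\gamma_{c_i^*}\|^2\le Cd=o(d^2)$. By Lemma 3(iii), the fitted centers are within $o_p(d)$ of the $\gamma_a$. Whp, then, every mislabeled node has $\|g_i-\gamma_{c_i^*}\|\ge c'd$ for a constant $c'>0$. Chernoff's bound, applied to each coordinate, bounds the probability of this deviation by $2Ke^{-cd}$. Markov's inequality gives the claimed rate on $N$, with a smaller $c$.

*Merging.* In both parts, the same bound holds with the halves exchanged. Each half has $o_p(n)$ errors, so Lemma 3 shows that the average of $y_i$ over each estimated cluster is within $o_p(1)$ of the corresponding $\theta_k$. These vectors are separated by Lemma 2. Step 5 therefore finds the correct matching whp. ∎

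**Proof of Corollary 1.** Here $m=n^2s\sqrt L$ and $d=nLs$. If $d\to\infty$, then $L=O(n)=o(nd)$. Also $\Delta^2\ge2\Delta_0^2\ge c/\|\Sigma\|$. Both claims follow from Theorem 1. ∎

**Proof of Corollary 2.** For a unit vector $v$, Cauchy–Schwarz gives

$$
\sum_l\|B^{(l)}v\|^2/s_l\ge\Big\|\sum_lB^{(l)}v\Big\|^2\Big/\|\mathbf s\|_1\ge c\|\mathbf s\|_1 .
$$

So Assumption A holds for $r=1$. The case $r=2$ and condition (4) were used only in Lemma 2, and it remains to verify that lemma for the modified $G$.

The block sums of $T$ have variance at most $nd$, and $nd\gg p$. The squared row and column sums have expected total $O(nd+nd^2)$. As in part (II), $|T|\asymp nd$ whp, and the deleted mass is $o_p(nd)$.

In Lemma 1, only the term (6) now occurs, with $F=P=\tilde T$. The same moment expansion gives $\|\sum_{i,k}P_{ik}b_k^2\|_{L^r}\le C(t+rR)$, so that lemma holds with $\beta=qR$. Therefore

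$$
G=(n/10)^2\,\Theta^T\Pi\Big(\sum_lB^{(l)}\Big)\Pi\Theta+o_p(nd).
$$

The leading term has $K$th singular value at least $cnd$ whp, and the rest of part (III) applies. ∎

**Proof of Theorem 2.** Call $\int\min(dP,dP')$ the overlap of two laws. The overlap of two product laws is at least the product of the overlaps.

*(a)* Reveal $\tau$ and all labels except $z_i$. The two possible laws of $x_i$ have overlap $2\Phi(-\Delta/2)$. Under either value of $z_i$, node $i$ is isolated with probability at least $\prod_l(1-s_l)^n\ge e^{-2d}$. Thus, for $j\neq i$, any estimate of $z_iz_j$ is wrong with probability at least $e^{-2d}\Phi(-\Delta/2)$. The number of ordered pairs with $\hat z_i\hat z_j\ne z_iz_j$ is at most $2n^2\,\mathrm{Err}$. Taking expectations proves the claim.

*(b)* Let $z,z'$ be independent uniform sign vectors, and let

$$
x_i=(\Delta/2)(z_i,z_i',0,\dots,0)^T+\xi_i,\qquad \xi_i\sim N(0,I_p).
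$$

In the first model, the labels are $z$ and $z'$ is part of the noise. In the second, the roles are exchanged. Both have separation $\Delta$, and both have $C_1=1$ because $\cosh t\le e^{t^2/2}$.

Given $(z,z')$, the covariates have the same law in both models. We bound the Hellinger affinity between the two laws of layer $l$, each averaged over $\tau_l$. Put

$$
\beta_l=\frac{(s_l/3)^2}{(2s_l/3)(1-2s_l/3)}\le\frac{s_l}4,\qquad m_l=n^2s_l .
$$

The chi-square divergence of either law from the Erdős–Rényi law with edge probability $2s_l/3$ is

$$
\mathbb E(1+\tau_l\beta_l)^{\binom n2}-1\le\cosh(m_l/8)-1 .
$$

If $m_l\le1$, the triangle inequality for the Hellinger distance gives affinity at least $1-m_l^2/50\ge e^{-m_l^2}$. If $m_l>1$, the empty graph alone contributes at least $e^{-m_l}\ge e^{-m_l^2}$.

The affinity of the full network laws is thus at least $e^{-m^2}$, and their overlap is at least $e^{-2m^2}/2$. Finally, $\mathrm{Err}(\hat z,z)+\mathrm{Err}(\hat z,z')\ge\mathrm{Err}(z,z')$, and the right side has mean $1/2-o(1)$. The two risks therefore sum to at least $(1/4-o(1))e^{-2m^2}$. ∎

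**Proof of Theorem 3.** Project the likelihood ratio in $L^2(\mathbb Q)$ onto the polynomials of degree at most $D$. It suffices to show that the projection has squared norm $1+o(1)$.

Take independent copies $(z,\tau,u)$ and $(z',\tau',u')$ of the latent variables. Put $w_i=z_iz_i'$ and $S=\sum_iw_i$. The expansion in orthonormal polynomials expresses the squared norm as

$$
\sum_{j+k\le D}\rho^{2k}\,\mathbb E(u^Tu')^k\ \mathbb E\{\mathcal A_j(w)\mathcal H_k(w)\}.\tag{14}
$$

Here $\mathcal A_j$ is the coefficient of $t^j$ in $\mathbb E_\tau\prod_l\prod_{i<i'}(1+t\tau_l\beta_lw_iw_{i'})$, with $\beta_l$ as in the previous proof. With $h_a$ the orthonormal Hermite polynomials,

$$
\mathcal H_k(w)=\sum_{\alpha_1+\dots+\alpha_n=k}\ \prod_ih_{\alpha_i}(1)^2w_i^{\alpha_i}.
$$

Indeed, by Mehler's formula the likelihood ratio of $x_i$ is $\sum_a\rho^ah_a(z_i)h_a(u^Tx_i)$, and $\mathbb E_{\mathbb Q}\,h_a(u^Tx_i)h_b(u'^Tx_i)=1\{a=b\}(u^Tu')^a$.

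Both $\mathcal A_j$ and $\mathcal H_k$ have nonnegative coefficients in $w$, and every monomial has nonnegative mean. We may therefore use coefficientwise upper bounds.

*(I) Networks.* The factor for layer $l$ is dominated by $\cosh(t\beta_lS^2/2)$, and hence by $\exp(t^2s_l^2S^4/8)$. The odd terms vanish, and $\mathcal A_{2j}$ is dominated by $(\|\mathbf s\|^2S^4/8)^j/j!$. Since $(2j)!/j!\le D^j$ for $2j\le D$, the sum $\sum_{j\le D}\mathcal A_j$ is dominated by $\exp(\lambda S^2/2)$ with $\lambda=\sqrt D\|\mathbf s\|$. If all $\tau_l=1$, the same domination holds directly with $\lambda=\|\mathbf s\|_1$. In either case $n^2\lambda=o(p)$, and so $n\lambda\to0$.

*(II) Covariates.* The series $\sum_ah_a(1)^2t^a$ converges for $|t|<1$, and $h_2(1)=0$. For small $t>0$, its even and odd parts thus satisfy $1\le a_t\le1+Ct^4$ and $0\le b_t\le Ct$. Moreover $\sum_kt^k\mathcal H_k(w)=\prod_i(a_t+b_tw_i)$.

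With $\xi\sim N(0,1)$, write $e^{\lambda S^2/2}=\mathbb E_\xi e^{\xi\sqrt\lambda S}$. Then

$$
\begin{aligned}
t^{2k}\,\mathbb E\{e^{\lambda S^2/2}\mathcal H_{2k}\}
&\le\mathbb E\big(a_t\cosh(\xi\sqrt\lambda)+b_t\sinh(\xi\sqrt\lambda)\big)^n\\
&\le a_t^n\,\mathbb E\exp\big(n\lambda\xi^2/2+nb_t\sqrt\lambda|\xi|\big)
\le C\exp(Cnt^4+Cn^2\lambda t^2).
\end{aligned}
$$

The last step uses $nb_t\sqrt\lambda|\xi|\le\xi^2/4+n^2b_t^2\lambda$.

Choose $\zeta\to0$ so slowly that $n^2\lambda\le\zeta p$ and $nD\le\zeta^2p^2$. For $1\le k\le D/2$, set $t^2=k/(\zeta p)$. Then $t^2\le\zeta p/n\to0$, and the last bound is at most $Ce^{Ck}$. The odd moments of $u^Tu'$ vanish, and $\mathbb E(u^Tu')^{2k}\le(2k/p)^k$. The terms of (14) with covariate degree $2k$ thus total at most

$$
C\,(2k/p)^k(\zeta p/k)^ke^{Ck}=C(2e^C\zeta)^k .
$$

Their sum over $k\ge1$ is $o(1)$. The terms of covariate degree zero total at most $\mathbb Ee^{\lambda S^2/2}\le(1-n\lambda)^{-1/2}=1+o(1)$. This proves the bound for polynomials.

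*(III) Testing.* Let $\hat z$ be consistent under $\mathbb P$. If $\rho\to1$, use the statistic $\|P_X\hat z\|^2/n$, where $P_X$ projects onto the columns of $X$. Under $\mathbb P$ it tends to one in probability, because $\|Xu-z\|^2=o_p(n)$. Under $\mathbb Q$ it is at most

$$
\frac{\max_{\|v\|=1}\|Xv\|_1^2}{n\,\sigma_p^2(X)}=\frac2\pi+o_p(1),
$$

by Gaussian concentration, a net argument and $p=o(n)$.

If $d\to\infty$ and $L=o(nd)$, use the statistic

$$
\sum_l\Big|\sum_{i<j}(A^{(l)}_{ij}-2s_l/3)\hat z_i\hat z_j\Big| .
$$

Apply Bernstein's inequality with a union bound over the $2^{n+L}=e^{o(nd)}$ choices of node and layer signs. It shows that replacing the edges by their conditional means changes the statistic by $o_p(nd)$, uniformly in $\hat z$. The statistic is therefore $o_p(nd)$ under $\mathbb Q$ and $(1/6+o_p(1))nd$ under $\mathbb P$. ∎
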